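# A Short Proof of the Statistical Validity of Chance Constrained Selection of the Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedure CCSB of Hong, Luo, and Nelson (2015) tests a finite set of simulated solutions against a chance constraint and then eliminates solutions sequentially to find the feasible one with the largest mean. Their main theorem guarantees the probability of correct selection under indifference-zone conditions. In this paper, we give a short, self-contained proof with the same constants. We assume independent and identically distributed replications and normal differences of the primary outputs, as the original proof also requires. Variances may be unknown and unequal, and common random numbers are allowed. A single likelihood ratio inequality and a change of sign replace the Brownian motion results, the reduction to the least favorable means, and the conditioning on the variance estimate. Two examples show that marginal normality alone is insufficient, and that the good-selection guarantee stated as a corollary of the theorem can fail without the indifference-zone conditions.

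*Keywords*: simulation; ranking and selection; chance constraints; statistical validity; likelihood ratio

## 1. Introduction

Ranking and selection procedures use simulation output to choose among finitely many solutions while controlling the probability of a wrong choice. Often a solution must also meet a service requirement. An inventory policy, for instance, may be judged by its expected profit but admitted only if stockouts are rare. Hong et al. (2015) call this problem *chance constrained selection of the best* (CCSB). Their procedure applies a binomial feasibility test to each solution and passes the survivors, together with their data, to procedure $\mathcal{KN}$ of Kim and Nelson (2001). Their main result, Theorem 2, states that under normality and indifference-zone conditions, allocating an error of $\alpha/k$ to each test and each comparison selects the best of $k$ solutions with probability at least $1-\alpha$.

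The difficult part of that theorem is the error bound for one sequential comparison with an estimated variance. Hong et al. (2015) quote it from Kim and Nelson (2001), whose proof has five steps:

1. Condition on the variance estimate, using its independence from the monitored partial sums.
2. Reduce to the least favorable difference of means by stochastic ordering.
3. Pass from discrete to continuous observation of a Brownian motion, using a lemma of Jennison et al. (1982).
4. Apply the formula of Fabian (1974) for the exit of Brownian motion from a triangle.
5. Evaluate a chi-square moment generating function.

The review of Hong et al. (2021) likewise bases $\mathcal{KN}$ on Fabian's bound, and recent work such as Huang et al. (2026) continues to quote the guarantee as a lemma.

In this paper, we prove the theorem without the first four steps. We observe that when the better solution loses a comparison, the likelihood ratio of the true mean difference to zero is bounded by a function of the sample variance alone. Changing the signs of the differences preserves the sample variance and reverses the winner. These two observations reduce the error bound to step 5. Beyond elementary probability, the proof uses only the normal density and the chi-square distribution of the sample variance.

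Our argument builds on classical work in sequential analysis. Bounding an error probability by a likelihood ratio at the stopping time is due to Wald (1947). For the triangular test of Anderson (1960) with known variance, likelihood ratios and symmetry were used by Lawing and David (1966) and Fabian (1974). The closest precedent is the discrete-time error bound for the 2-SPRT of Lorden (1976), which compares with an intermediate mean and gains a factor of $1/2$ in the symmetric normal case. Averaging an exponential bound over a variance estimate goes back at least to Paulson (1964); see also Hartmann (1991). A known-variance bound of Lorden's type could stand in for steps 3 and 4. What we add is that the argument applies directly to the procedure as it is run, with its random boundary, its delayed start, and any admissible means, so that steps 1 and 2 disappear as well.

We state the assumptions in §2. The proof occupies §3, on feasibility, and §4, on selection. In §5, we extend it to several constraints. The examples in §6, which the proof does not use, examine the role of the assumptions, and §7 concludes.

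## 2. Problem Formulation and Proof Overview

Consider $k\ge2$ solutions, where solution $i$ has primary output $X_i$ and secondary output $Y_i$. Given $0<\gamma<1/2$, the CCSB problem is

$$\max_{i=1,\ldots,k}\ \mathrm E(X_i)\quad\text{s.t.}\quad p_i:=\Pr\{Y_i<0\}\le\gamma .$$

Let $F=\{i:p_i\le\gamma\}$ be the feasible set, and label the best feasible solution as solution 1. Given $\delta>0$ and $0<\delta_\gamma\le\gamma$, the *indifference-zone conditions* are

$$p_1\le\gamma-\delta_\gamma,\qquad \mathrm E(X_1)-\mathrm E(X_i)\ge\delta\quad\text{for all } i\in F\setminus\{1\}. \tag{1}$$

Write $(X_{il},Y_{il})$ for replication $l$ of solution $i$. We regard every replication as defined, whether or not the procedure observes it.

**Assumption 1.** *The vectors $(X_{1l},Y_{1l},\ldots,X_{kl},Y_{kl})$, $l=1,2,\ldots$, are independent and identically distributed. For each $i\in F\setminus\{1\}$, the difference $X_1-X_i$ is normal, possibly with variance zero.*

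Dependence within a replication is otherwise arbitrary, as are the distributions of the $Y_i$. The assumption covers independent normal primary outputs, and also jointly normal ones generated with common random numbers.

**Remark 1.** Hong et al. (2015) state normality for each $X_i$ separately and allow dependence between solutions. The result of Kim and Nelson (2001) that they invoke assumes joint normality, which gives normal differences. This reading is needed: §6.1 shows that the theorem is false for arbitrarily dependent normal marginals.

Fix $0<\alpha<1$ and let $\beta=\alpha/k<1/2$. The proof assigns one error event to each solution. Solution 1 may fail its feasibility test, an infeasible solution may pass its test, and any other solution may beat solution 1. We show that each of these $k$ events has probability at most $\beta$.

## 3. Feasibility Tests

The test has a deterministic sample size $n_0$ and a cutoff $c$. The set of solutions that pass is

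$$\mathcal F=\Big\{i:\ \sum_{l=1}^{n_0}1_{\{Y_{il}<0\}}\le c\Big\}.$$

Abandoning a solution as soon as its count exceeds $c$, as Hong et al. (2015) do, gives the same set. With $G(p)=\Pr\{\mathrm{Bin}(n_0,p)\le c\}$, the constants are required to satisfy

$$G(\gamma)\le\beta,\qquad G(\gamma-\delta_\gamma)\ge1-\beta. \tag{2}$$

The procedure takes the smallest $n_0$ for which this is possible, and then the largest $c$. Such constants exist because, by the law of large numbers, $c=\lfloor n_0(\gamma-\delta_\gamma/2)\rfloor$ satisfies (2) for all large $n_0$. Moreover, $n_0\ge2$, because $(1-\gamma)^{n_0}\le G(\gamma)\le\beta<1-\gamma$.

The function $G$ is nonincreasing, since a binomial variable counts how many of $n_0$ independent uniform variables fall below $p$. As $\Pr\{i\in\mathcal F\}=G(p_i)$, conditions (1) and (2) give

$$\Pr\{1\notin\mathcal F\}\le\beta,\qquad \Pr\{i\in\mathcal F\}\le\beta\quad\text{for all } i\notin F. \tag{3}$$

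## 4. Procedure CCSB

We restate the procedure of Hong et al. (2015) in §4.1 and prove its validity in §4.2.

### 4.1. The Procedure

Let $S_{ij}^2$ be the sample variance, with divisor $n_0-1$, of the first $n_0$ differences $X_{il}-X_{jl}$. Define

$$h^2=(n_0-1)\big[(2\beta)^{-2/(n_0-1)}-1\big], \tag{4}$$

$$T_{ij}(r)=\sum_{l=1}^r(X_{il}-X_{jl}),\qquad b_{ij}(r)=\max\Big\{0,\ \frac{h^2S_{ij}^2}{2\delta}-\frac{r\delta}{2}\Big\}.$$

**Procedure 1 (Procedure CCSB)**

*Feasibility Test.* Compute $\mathcal F$ as in §3 and place its members in contention. If $\mathcal F$ is empty, stop without a selection.

*Selecting the Best.* In round $r=n_0,n_0+1,\ldots$, remove each solution $i$ such that $T_{ij}(r)<-b_{ij}(r)$ for some $j$ in contention at the start of the round. When exactly one solution remains, stop and select it.

This is the original elimination rule multiplied by $r$, with the error allocation $\alpha_1=\alpha_2=\alpha/k$.

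### 4.2. Error Allocation and Statistical Validity

For each pair of solutions, let

$$N_{ij}=\inf\{r\ge n_0:\ |T_{ij}(r)|>b_{ij}(r)\}.$$

When $N_{ij}<\infty$, we say that $i$ *beats* $j$ if $T_{ij}(N_{ij})>0$, and that $j$ beats $i$ otherwise. These events are defined from the primary outputs of the pair, regardless of the feasibility tests.

**One comparison.** Fix $i\in F\setminus\{1\}$ and drop the subscript $1i$. The differences $D_l=X_{1l}-X_{il}$ are independent $\mathrm N(\mu,\sigma^2)$ variables with $\mu\ge\delta$. Almost surely, $T(r)\ne0$ for all $r$ and $b(r)=0$ for large $r$, so $N<\infty$. Let $B$ be the event that $i$ beats 1. If $\sigma=0$, then $\Pr\{B\}=0$, so suppose that $\sigma>0$.

On $B\cap\{N=r\}$ we have $T(r)<-b(r)$, and hence $r\delta-2T(r)>h^2S^2/\delta\ge0$. Since $\mu\ge\delta$, it follows that $\mu\,(r\mu-2T(r))\ge h^2S^2$. On this event, therefore, the likelihood ratio of mean $\mu$ to mean zero for $(D_1,\ldots,D_r)$ satisfies

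$$L_r=\exp\Big\{-\frac{\mu\,(r\mu-2T(r))}{2\sigma^2}\Big\}\ \le\ \exp\Big\{-\frac{h^2S^2}{2\sigma^2}\Big\}=:V. \tag{5}$$

Let $\mathrm E_0$ denote expectation when the $D_l$ are independent $\mathrm N(0,\sigma^2)$ variables. Then

$$\Pr\{B\}=\sum_{r\ge n_0}\mathrm E_0\big[L_r1_{B\cap\{N=r\}}\big]\ \le\ \mathrm E_0[V1_B]\ \le\ \tfrac12\,\mathrm E_0[V]=\beta. \tag{6}$$

The first equality holds because $B\cap\{N=r\}$ is determined by $D_1,\ldots,D_r$. The first inequality is (5). For the second, replace every $D_l$ by $-D_l$. This preserves the zero-mean distribution as well as $S^2$, $N$, and $V$, and it carries $B$ to the disjoint event that 1 beats $i$. Finally, $(n_0-1)S^2/\sigma^2$ is chi-square with $n_0-1$ degrees of freedom, so (4) gives

$$\mathrm E_0[V]=\Big(1+\frac{h^2}{n_0-1}\Big)^{-(n_0-1)/2}=2\beta .$$

**All solutions.** Consider the $k$ events

$$\{1\notin\mathcal F\},\qquad \{i\in\mathcal F\}\ \text{ for } i\notin F,\qquad \{1\text{ does not beat }i\}\ \text{ for } i\in F\setminus\{1\}.$$

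By (3), (6), and Bonferroni's inequality, with probability at least $1-\alpha$ none of them occurs. In that case solution 1 belongs to $\mathcal F$ and beats every other member $i$ of $\mathcal F$. Such an $i$ cannot remove solution 1 in any round up to and including $N_{1i}$, and if both reach that round, then $i$ is removed. Thus solution 1 is never removed, and each other $i\in\mathcal F$ is gone by the end of round $N_{1i}<\infty$.

This completes the proof of the following result, which is Theorem 2 of Hong et al. (2015).

**Theorem 1.** *Let $k\ge2$ and $0<\alpha<1$, and suppose that Assumption 1 and the indifference-zone conditions (1) hold. Then Procedure CCSB with $\alpha_1=\alpha_2=\alpha/k$ stops and selects solution 1 with probability at least $1-\alpha$.*

**Remark 2.** The proof does not use independence between $S^2$ and the partial sums. The bound $\Pr\{B\}\le\frac12\mathrm E_0[V]$ holds with $S^2$ replaced by any nonnegative statistic of $(D_1,\ldots,D_{n_0})$ that is unchanged when all signs are reversed. The particular form of $S^2$ serves only to evaluate $\mathrm E_0[V]$.

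## 5. Multiple Secondary Performance Measures

Hong et al. (2015) give two formulations for secondary outputs $Y_i^{(1)},\ldots,Y_i^{(m)}$, and their reductions combine with (6) directly. A joint chance constraint is the case $Y_i=\min_sY_i^{(s)}$ of Theorem 1.

For individual constraints, let constraint $s$ have violation bound $\gamma_s$ and tolerance $\delta_{\gamma_s}$, and let $F$ consist of the solutions that satisfy all $m$ constraints. Suppose that Assumption 1 holds with vector-valued $Y_{il}$, and that (1) holds with its first inequality imposed on every constraint. Suppose also that the tests share one sample size $n_0$, and that test $s$ satisfies (2) with error $\beta_s$, where

$$\sum_{s=1}^m\beta_s+(k-1)\max_s\beta_s\le\alpha .$$

A solution enters $\mathcal F$ if it passes every test, and (4) is used with $\beta=\max_s\beta_s$.

Solution 1 then fails some test with probability at most $\sum_s\beta_s$. An infeasible solution enters $\mathcal F$ with probability at most $\beta$, since it must pass the test of a constraint that it violates. Inequality (6) is unchanged. The same $k$ events therefore give correct selection with probability at least $1-\alpha$. Equal errors $\beta_s=\alpha/(m+k-1)$ yield the additive rule of Hong et al. (2015).

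## 6. Examples

In both examples, $\delta=1$ and $Y_i\equiv1$, so every solution is feasible and passes its test. We write $\Phi$ for the standard normal distribution function.

### 6.1. Normal Marginals Without Normal Differences

Let $k=2$. The minimum of the $\mathrm N(2,\sigma^2)$ and $\mathrm N(0,\sigma^2)$ densities has integral $q=2\Phi(-1/\sigma)$. We can therefore couple $X_1\sim\mathrm N(1,\sigma^2)$ and $X_2\sim\mathrm N(0,\sigma^2)$ so that $X_1+1=X_2$ with probability $q$. Conditions (1) hold.

With probability $q^{n_0}$, the first $n_0$ differences all equal $-1$. Then $S_{12}^2=0$ and solution 2 is selected at once. Since $n_0$ does not depend on $\sigma$, the probability of correct selection tends to zero as $\sigma\to\infty$.

### 6.2. Means Inside the Indifference Zone

Corollary 1 of Hong et al. (2015) drops conditions (1). In the present setting, it asserts that the selected mean is within $\delta$ of the best with probability at least $1-\alpha$. Correct-selection guarantees are known not to imply such good-selection guarantees in general (Eckman and Henderson 2018). We show that this one can fail, even for jointly normal outputs.

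Let $k=3$, $\alpha=10^{-5}$, $\gamma=0.01$, and $\delta_\gamma=0.005$. The inequality $0.99^{n_0}\le\beta$ gives $n_0>1000$. As (4) decreases in $n_0$, we obtain $h^2<24.5$. Let $X_2,\xi,\zeta$ be independent standard normal variables, and set

$$X_1=X_2+0.51+\sqrt{2n_0}\,\xi,\qquad X_3=X_2-0.51-t\zeta,\qquad t\ge\sqrt{2n_0}.$$

The mean of solution 3 is $1.02>\delta$ below the best.

First consider one comparison with $\mathrm N(0.51,\sigma^2)$ differences, where $\sigma^2\ge2n_0$, and let $B$ be the event that the worse solution wins. Condition on $S^2$, which is independent of $(T(r))_{r\ge n_0}$. The comparison ends almost surely by round $M=\max\{n_0,\lceil h^2S^2\rceil\}$. Under mean zero, both $B$ and $\{T(M)<0\}$ have conditional probability $1/2$. Since $L_M$ increases with $T(M)$, the Neyman–Pearson lemma gives

$$\Pr\{B\mid S^2\}\ge\Pr\{T(M)<0\mid S^2\}=\Phi\big(-0.51\sqrt M/\sigma\big).$$

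The right-hand side is convex and decreasing in $M$, and $\mathrm E(M)\le n_0+h^2\sigma^2\le25\sigma^2$. By Jensen's inequality, $\Pr\{B\}\ge\Phi(-2.55)>0.005$.

The events that 2 beats 1 and that 3 beats 2 are independent, so both occur with probability greater than $2.5\alpha$. Now let $t\to\infty$. The time $N_{12}$ does not change. The times $N_{13}$ and $N_{23}$ tend to infinity almost surely, because at each fixed round their partial sums are $O(t)$ while their boundaries grow as $t^2$.

Hence, for large $t$, with probability greater than $2\alpha$ both events occur and $N_{12}<\min\{N_{13},N_{23}\}$. Solution 2 then removes solution 1, and solution 3 later removes solution 2 and is selected. This contradicts the corollary. The first inequality in its published proof overlooks that an acceptable solution may remove solution 1 before solution 1 has removed the unacceptable ones. Under (1), every feasible competitor is covered by (6), so this difficulty does not arise.

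## 7. Conclusions

In this paper we prove the correct-selection guarantee of Procedure CCSB, with its original constants, under the indifference-zone conditions and for independent, identically distributed replications with normal differences. The analysis of a sequential comparison consists of (5) and (6), and the rest is binomial monotonicity and a union bound over $k$ events. Because (6) holds for every deterministic $n_0\ge2$ and every $0<\beta<1/2$, it also proves the pairwise error bound for the unconstrained procedure $\mathcal{KN}$ with the boundary of §4.1.
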